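\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{When are constant One Health interventions optimal in the long run?\\[4pt]
\large A sharp threshold for the control of outside acquisition in a household mean-field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the household mean-field model of antimicrobial resistance of Soma et al., who proved a turnpike property for costly interventions and weak community feedback and left the general case open. The interventions reduce rates by a fraction at most $\bar u$, at a quadratic cost. Suppose first that they act only on acquisition from outside the household. If $\bar u\le1/2$, then for all rates, costs and household sizes a constant intervention is optimal up to a loss bounded independently of the horizon, and strict dissipativity, with a Lipschitz storage, holds if and only if the static optimum is unique. The threshold is sharp: for every $\bar u>1/2$ there are three-node households for which a periodic intervention beats all constant ones. If the soil intervention also reduces transmission inside the household, as in the original model, such examples exist as soon as $\bar u>1/4$. For that model, and for feedback of any strength, we prove a global exponential turnpike in two cases: when all costs are large; and when $\bar u<1/2$, the prevalence weights are positive, the soil cost is large and the other costs lie outside a null set. For all rates, the mean-field limit holds uniformly in time and over feedback interventions.
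\end{abstract}

\section{Introduction}\label{sec:intro}

Programmes against antimicrobial resistance last for years, and the simplest ones keep each intervention at a fixed level. Whether such a programme can be nearly optimal is a question about the turnpike property, which says that optimal trajectories on long horizons spend most of their time near the best equilibrium.

Soma et al.~\cite{soma} ask this question for households whose people, animals and soil carry a resistance trait and which interact through the community. They derive the turnpike property from strict dissipativity, following \cite{grune,faulwasser}, and prove strict dissipativity when the static optimum is interior, the interventions are costly and the community feedback is weak \cite[Theorems 5.8 and 5.10]{soma}. Their exponential estimate concerns the linearised problem. Their discussion leaves two problems open: a proof for all parameters, and a storage function for very strong feedback.

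The control problem is not convex. General exponential turnpike theorems rest on dissipativity \cite{damm} or on second-order conditions at the static optimum \cite{trelat,bonnet}, so they do not say for which parameters an equilibrium is globally optimal. The comparison of periodic with constant inputs is also studied as the gain of entrainment \cite{sadeghi,katz}, where the mean of the input is prescribed. Convexity in the logarithms of the rates is a standard tool for positive linear systems \cite{ogura}, but the saturation of carriage destroys it.

We use order in place of convexity. The idea that exchanging two optimal paths yields monotone optimal paths comes from lattice programming and growth theory \cite{topkis,hopenhayn,amir}; see \cite{dianetti} for mean-field games. The new step is an exchange rule for the household dynamics that preserves the \emph{product} of the reduction factors (Lemma~\ref{lem:exchange}). Writing $\bar u$ for the largest admissible relative reduction of a rate, we obtain the following results.
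\begin{enumerate}
\item If the interventions act only on outside acquisition and $\bar u\le1/2$, the best constant intervention loses a bounded amount on every horizon, and strict dissipativity is equivalent to uniqueness of the static optimum (Theorem~\ref{thm:main}). There is no condition on the feedback, the transmission rates, the costs or the number of nodes.
\item For every $\bar u>1/2$, periodic interventions can beat all constant ones in the three-node model of \cite{soma}, even when only outside acquisition is controlled (Theorem~\ref{thm:sharp}). The threshold is therefore exact, and the first open problem has a negative answer. With controlled transmission from the soil, there are such examples with $n$ nodes for every $\bar u>1/(n+1)$ (Theorem~\ref{thm:soilsharp}).
\item With controlled transmission from the soil, we construct a storage for feedback of any strength when all costs exceed an explicit bound, or when $\bar u<1/2$ and the static cost satisfies an explicit growth condition (Theorem~\ref{thm:soil}). For positive weights and almost all values of the other costs, a large soil cost is enough for the latter (Corollary~\ref{cor:generic}). This answers the second problem in these regimes.
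\item Under the conditions of item 3, and also under those of \cite[Theorem 5.10]{soma}, the \emph{nonlinear} problem has an exponential turnpike from every initial state (Theorem~\ref{thm:exp}).
\item For all rates, the mean-field error for $N$ households is $O(N^{-1/2})$ uniformly in time and over feedback interventions (Theorem~\ref{thm:mf}). The bound of \cite[Theorem 3.2]{soma} is for open-loop interventions and grows exponentially with time when there is community feedback. Under the conditions of item 4, a constant intervention is within $O(1+T/N)$ of the best feedback on the horizon $T$ (Corollary~\ref{cor:finite}).
\end{enumerate}

The model is set up in Section~\ref{sec:model}. Sections~\ref{sec:stab} and~\ref{sec:mono} establish stability and the exchange rule, Section~\ref{sec:control} contains the turnpike theorems and Section~\ref{sec:periodic} the counterexamples, and Section~\ref{sec:disc} states what remains open.

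\section{The model}\label{sec:model}

\subsection{One household and the interventions}

A household has $n$ nodes, one of which is the soil $E$, and its state is $x\in\{0,1\}^n$. An intervention is a measurable function $u(t)$ with values in $U=[0,\bar u]^n$, where $0<\bar u<1$; we put $v_k=1-u_k$. Given the community prevalences $m\in[0,1]^n$, node $k$ loses the trait at rate $\gamma_k>0$ and acquires it at rate
\[
v_k\,a_k(m)+\sum_{j\ne k}\beta_{jk}(u)\,x_j,\qquad a_k(m)=\alpha^0_k+\sum_j\eta_{kj}m_j,
\]
with $\alpha_k^0>0$ and $\eta_{kj}\ge0$. The transmission rates are $\beta_{jk}(u)=\beta_{jk}\ge0$ for $j\ne E$, and $\beta_{Ek}(u)=\beta_{Ek}-u_E\beta'_k$ with $0\le\beta_k'\le\beta_{Ek}$. Let $\hat\beta=\sum_{k\ne E}\beta'_k$. Thus $\hat\beta=0$ means that the interventions act only on outside acquisition; it does not restrict the rates $\beta_{jk}$.

The \emph{three-node model} of \cite{soma} has nodes $H,A,E$, with $\beta_k'=\beta_{Ek}$ and $a_k(m)=\alpha_k^0(1+\zeta\,\omega\cdot m)$ for some $\zeta\ge0$ and some nonzero $\omega\ge0$. Every such choice fits the calibration used there: if $\bar m$ is the equilibrium prevalence without intervention, take $\alpha_k=a_k(\bar m)$ and $\varphi=1-1/(1+\zeta\,\omega\cdot\bar m)$.

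\subsection{The mean-field equation}

In the mean-field limit, $m$ is the mean of the law of one household. We describe this law by the coordinates
\[
y_S=\Pb(x_k=1\text{ for some }k\in S),\qquad\emptyset\ne S\subset\{1,\dots,n\},
\]
which are familiar from the duality of the contact process \cite{liggett}. They determine the law by inclusion--exclusion, and $m_k=y_{\{k\}}$. We write $a_k(y)$ for $a_k(m)$ and set $y_\emptyset=0$. Applying the generator to $\prod_{k\in S}(1-x_k)$ gives
\begin{equation}\label{eq:mf}
\dot y_S=f_S(y,u):=b_S(y,u)(1-y_S)+(L(u)y)_S,\qquad b_S(y,u)=\sum_{k\in S}v_ka_k(y),
\end{equation}
where
\[
(L(u)y)_S=\sum_{k\in S}\gamma_k(y_{S\setminus k}-y_S)+\sum_{k\in S,\ j\notin S}\beta_{jk}(u)(y_{S\cup j}-y_S).
\]
The matrix $L(u)$ is Metzler, that is, its off-diagonal entries are nonnegative, and $L(u)\one\le0$. Linear equations with Metzler matrices have nonnegative propagators. The cube $\Y=[0,1]^{2^n-1}$ is invariant under \eqref{eq:mf}, and a \emph{trajectory} is a pair $(y,u)$ solving \eqref{eq:mf} in $\Y$.

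Vectors are ordered componentwise. We use the maximum norm for states, the induced norm for matrices and the Euclidean norm for interventions; $\|\cdot\|_2$ is the $L^2$ norm in time. We have $L(u)=L(0)-u_EG$ with $\|G\|\le2\hat\beta$ and $|Gy|\le\hat\beta$ on $\Y$. Moreover $Gy\ge0$ when $y$ comes from a law, since then $y_{S\cup E}\ge y_S$.

\subsection{The cost}

For weights $w_k\ge0$ and costs $B_k>0$ let
\[
\ell(y,u)=w\cdot y+\frac12\sum_kB_ku_k^2,\qquad J_T(u)=\int_0^T\ell(y,u)\,dt,
\]
where $w\cdot y=\sum_kw_ky_{\{k\}}$. Let $V_T$ be the minimum of $J_T$ for a given initial state. The following constants do not depend on $B$:
\begin{gather*}
\sigma=(1-\bar u)\min_k\alpha_k^0,\qquad\Gamma=\sum_{k,j}\eta_{kj},\qquad K=1+\Gamma/\sigma,\qquad g=K/\sigma,\\
R=\hat\beta+\sum_ka_k(\one),\qquad\hat w=\sum_kw_k,\qquad\Lambda=2\hat wg^2R(2+\Gamma g).
\end{gather*}
The field $f$ is affine in $u$, and $|f(y,u)-f(y,u')|\le R|u-u'|$ on $\Y$. The letters $C$ and $c$ denote positive constants that depend only on the parameters, and never on $T$, $N$ or the initial state.

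\section{Stability and mean-field limit}\label{sec:stab}

Write $b(y,u)=b^0(u)+D(u)y$. Then $b^0(u)\ge\sigma\one$, $D(u)\ge0$ and $D(u)\one\le\Gamma\one$. We have
\begin{equation}\label{eq:M}
\begin{gathered}
f(z,u)-f(y,u)=M(z,y,u)(z-y),\\
M(z,y,u)=L(u)-\diag b(z,u)+\diag(\one-y)D(u).
\end{gathered}
\end{equation}
This matrix is Metzler whenever $y\in\Y$, and $M(y,y,u)$ is the Jacobian of $f$. The next lemma is a quantitative, time-dependent use of the sub-homogeneity that gives uniqueness of the equilibrium in \cite[Theorem 4.9]{soma}.

\begin{lemma}[Uniform stability]\label{lem:stab}
Let $(y,u)$ be a trajectory and $z(t)\in\Y$ a measurable path. The propagator $\Phi$ of $M(z(t),y(t),u(t))$ satisfies $\|\Phi(t,r)\|\le Ke^{-\sigma(t-r)}$ for $t\ge r$. Consequently any two trajectories satisfy, for $t\ge t_0$,
\begin{equation}\label{eq:iss}
|y(t)-y'(t)|\le Ke^{-\sigma(t-t_0)}|y(t_0)-y'(t_0)|+KR\int_{t_0}^te^{-\sigma(t-r)}|u-u'|\,dr.
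\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mf} and \eqref{eq:M},
\[
(\dot y-My)_S=b_S^0(u)(1-y_S)+b_S(z,u)y_S\ge\sigma,\qquad(M\one)_S\le-\sigma+\Gamma(1-y_S).
\]
Hence $\xi=\sigma\one+\Gamma y$ satisfies $\dot\xi-M\xi\ge\sigma\xi$. Since $M$ is Metzler, $\Phi(t,r)\xi(r)\le e^{-\sigma(t-r)}\xi(t)$. The bound on $\Phi$ follows from $\Phi\ge0$ and $\sigma\one\le\xi\le(\sigma+\Gamma)\one$. Variation of constants with $z=y'$ gives \eqref{eq:iss}.
\end{proof}

In particular, a periodic intervention has a unique periodic solution, and a constant one has a unique equilibrium $y^\infty(u)$. These attract all solutions, so they come from laws. The Jacobian at $y^\infty(u)$ is stable, so $y^\infty$ is smooth by the implicit function theorem.

A \emph{static optimum} $u_s$ is a minimiser over $U$ of $\bar J(u)=\ell(y^\infty(u),u)$. We write
\[
\ell_s=\bar J(u_s),\qquad y_s=y^\infty(u_s),\qquad\tilde u=u-u_s,\qquad d(y,u)=|y-y_s|+|\tilde u|.
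\]

Now take $N$ households, with $m$ equal to their empirical prevalence, and let $Y^N_S$ be the fraction of them with a carrier in $S$. A \emph{feedback intervention} is any $U$-valued process that is predictable for the history of the households.

\begin{theorem}[Mean-field limit uniform in time]\label{thm:mf}
For a feedback intervention $u$, let $y$ be the pathwise solution of \eqref{eq:mf} driven by $u$. Then, with $C$ independent of $u$,
\[
\E|Y^N(t)-y(t)|^2\le C\Big(e^{-2\sigma t}\,\E|Y^N(0)-y(0)|^2+\frac1N\Big)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
We have $dY^N=f(Y^N,u)\,dt+d\mathcal M$, where the martingale $\mathcal M$ has jumps of size at most $1/N$ at a total rate at most $CN$. Thus $Z(t)=\int_0^te^{-(t-r)}d\mathcal M(r)$ satisfies $\E|Z(t)|^2\le C/N$. With $M=M(Y^N,y,u)$, the process $e=Y^N-y-Z$ is absolutely continuous and $\dot e=Me+(M+I)Z$. Lemma~\ref{lem:stab}, applied to each path, gives
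\[
|e(t)|\le Ke^{-\sigma t}|e(0)|+C\int_0^te^{-\sigma(t-r)}|Z(r)|\,dr.
\]
Minkowski's inequality completes the proof.
\end{proof}

For autonomous chains assumed to be exponentially stable, bounds uniform in time are proved in \cite{cohen}. Here stability holds for all rates, and the intervention may depend on time and on the past.

\section{Monotonicity of optimal trajectories}\label{sec:mono}

In this section $\hat\beta=0$, so that $L$ does not depend on $u$. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\hat\beta=0$, and let $(y^1,u^1)$ and $(y^2,u^2)$ be trajectories with $y^1(0)\le y^2(0)$. There are trajectories $(y^-,u^-)$ from $y^1(0)$ and $(y^+,u^+)$ from $y^2(0)$ such that, at all times and for all $k$,
\[
y^+\ge y^1\vee y^2,\qquad y^-+y^+\le y^1+y^2,\qquad v_k^\pm\in[v_k^1\wedge v_k^2,\,v_k^1\vee v_k^2],\qquad v_k^-v_k^+=v_k^1v_k^2.
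\]
\end{lemma}

\begin{proof}
\emph{Step 1: the upper trajectory.} Put $a_k^i=a_k(y^i)$ and $b_k^i=v_k^ia_k^i$. A subscript $S$ on $b$ denotes the sum over $k\in S$. Let $y^+$ solve
\[
\dot y_S^+=b_S^+(1-y_S^+)+(Ly^+)_S,\qquad b_k^+=\max\big\{b_k^1,\ b_k^2,\ (v_k^1\wedge v_k^2)\,a_k(y^+)\big\},
\]
with $y^+(0)=y^2(0)$. This equation is Lipschitz in $y^+$ on $\Y$ and preserves $\Y$. For $i=1,2$,
\[
\tfrac d{dt}(y^+-y^i)=(L-\diag b^+)(y^+-y^i)+\diag(b^+-b^i)(\one-y^i),
\]
so $y^+\ge y^i$ and $a_k^+:=a_k(y^+)\ge a_k^i$. Define
\[
v_k^+=b_k^+/a_k^+,\qquad v_k^-=v_k^1v_k^2/v_k^+ .
\]
Since $b_k^i/a_k^+\le v_k^i$, the number $v_k^+$ lies between $v_k^1$ and $v_k^2$, and then so does $v_k^-$. By construction $(y^+,u^+)$ is a trajectory.

\emph{Step 2: the acquisition rates.} Let $z=y^1+y^2-y^+$, so that $a_k(z)=a_k^1+a_k^2-a_k^+$. We claim that
\begin{equation}\label{eq:forces}
v_k^-a_k(z)\le b_k^1+b_k^2-b_k^+.
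\end{equation}
Omit the index $k$. Up to exchanging the indices $1$ and $2$, there are two cases. If $b^+=b^1$, we use $a(z)a^+=a^1a^2-(a^+-a^1)(a^+-a^2)\le a^1a^2$ to get
\[
v^-a(z)=v^1v^2a(z)a^+/b^+\le b^1b^2/b^+=b^2.
\]
If $b^+=v^1a^+$ with $v^1\le v^2$, then $v^-=v^2$ and
\[
b^1+b^2-b^+-v^-a(z)=(v^2-v^1)(a^+-a^1)\ge0.
\]

\emph{Step 3: the lower trajectory.} For each $S$, which we omit,
\begin{multline*}
b^1(1-y^1)+b^2(1-y^2)-b^+(1-y^+)\\
=(b^1+b^2-b^+)(1-z)+(b^+-b^1)(y^+-y^2)+(b^+-b^2)(y^+-y^1).
\end{multline*}
The last two terms are nonnegative and $z\le\one$, so \eqref{eq:forces} gives $\dot z\ge f(z,u^-)$. Let $y^-$ be the solution with intervention $u^-$ from $y^1(0)=z(0)$. Then $\frac d{dt}(z-y^-)\ge M(z,y^-,u^-)(z-y^-)$ with a Metzler matrix. Hence $y^-\le z$.
\end{proof}

A continuous cost $C_k(u_k)$ is called \emph{doubly convex} if it is convex both as a function of $u_k$ and as a function of $\log(1-u_k)$. For a $C^2$ cost this means
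\begin{equation}\label{eq:dc}
C_k''\ge0\qquad\text{and}\qquad\big((1-u_k)C_k'\big)'\ge0.
\end{equation}
For $C_k=\frac12B_ku_k^2$ the second expression is $B_k(1-2u_k)$. This is the origin of the threshold $1/2$.

\begin{theorem}[Constant interventions]\label{thm:const}
Let $\hat\beta=0$. Replace $U$ by any product of compact subintervals of $[0,\bar u]$, and $\ell$ by $w\cdot y+\sum_kC_k(u_k)$ with doubly convex costs $C_k$. Define $\ell_s$ accordingly. There is a function $\Sigma$ on $\Y$, with Lipschitz constant at most $g\hat w$, such that every trajectory satisfies
\[
\int_0^T\big(\ell(y,u)-\ell_s\big)dt\ge\Sigma(y(0))-\Sigma(y(T))\qquad\text{for all }T.
\]
\end{theorem}

\begin{proof}
For $\nu>0$ let $W_\nu(z)$ be the infimum of $\int_0^\infty e^{-\nu t}\ell\,dt$ over trajectories from $z$. By \eqref{eq:iss}, $W_\nu$ is $g\hat w$-Lipschitz. The interventions form a weak-$*$ compact set. Since $f$ is affine in $u$, weak-$*$ convergence of interventions implies locally uniform convergence of states. The discounted cost is lower semicontinuous because the $C_k$ are convex. So the optimal interventions from each state form a nonempty compact set.

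\emph{Step 1: a monotone optimal trajectory.} Among the optimal trajectories from $0$, choose one, $(y^1,u^1)$, that minimises $\int_0^\infty e^{-\nu t}\sum_Sy_S\,dt$. For $h>0$, its shift $(y^2,u^2)=(y^1,u^1)(\cdot+h)$ is optimal from $y^1(h)\ge0$. Apply Lemma~\ref{lem:exchange}. The numbers $\log v_k^\pm$ lie between $\log v_k^1$ and $\log v_k^2$ and have the same sum as these. Convexity in the logarithm and $w\ge0$ therefore give
\[
\ell(y^-,u^-)+\ell(y^+,u^+)\le\ell(y^1,u^1)+\ell(y^2,u^2).
\]
Hence both new trajectories are optimal. Moreover $y^-\le y^1+y^2-y^+\le y^1\wedge y^2$. The choice of $y^1$ forces $y^-=y^1$, so $y^1(t)\le y^1(t+h)$. Thus $y^1(t)$ increases to a limit $y^*$.

\emph{Step 2: the value at the limit.} Let $\hat u_t=\nu\int_0^\infty e^{-\nu r}u^1(t+r)\,dr$, and let $u^*$ be a limit point of $\hat u_t$ as $t\to\infty$. The vector $\nu\int_0^\infty e^{-\nu r}\dot y^1(t+r)\,dr$ lies between $0$ and $\nu(y^*-y^1(t))$, and it equals $f(y^*,\hat u_t)+o(1)$. So $f(y^*,u^*)=0$. By Jensen's inequality,
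\[
\nu W_\nu(y^*)=\lim_{t\to\infty}\nu W_\nu(y^1(t))\ge\ell(y^*,u^*)\ge\ell_s.
\]

\emph{Step 3: vanishing discount.} We also have $\nu W_\nu(y_s)\le\ell_s$. The $g\hat w$-Lipschitz functions $\Sigma_\nu=W_\nu-\ell_s/\nu$ are therefore bounded by $g\hat w$ in absolute value. Along a sequence $\nu\to0$ they converge uniformly to some $\Sigma$. We pass to the limit in the dynamic programming inequality
\[
\Sigma_\nu(y(0))\le\int_0^Te^{-\nu t}(\ell-\ell_s)\,dt+e^{-\nu T}\Sigma_\nu(y(T)).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:frozen}
If $u_E$ is held at a fixed level, any model of Section~\ref{sec:model} becomes a model with $\hat\beta=0$. So in the three-node model with $\bar u\le1/2$, whatever the parameters, every intervention with constant $u_E$ has $J_T(u)\ge T\ell_s-g\hat w$. Taking all $\beta_{jk}=0$ shows that the theorem also covers the $n$-group SIS model $\dot m_k=v_ka_k(m)(1-m_k)-\gamma_km_k$ on an arbitrary network $\eta$.
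\end{remark}

\section{Optimal control}\label{sec:control}

We return to the quadratic cost and to $U=[0,\bar u]^n$. The problem is \emph{strictly dissipative} at $u_s$ if there are a Lipschitz storage $\Sigma$ on $\Y$ and a nondecreasing function $\varrho\ge0$, vanishing exactly at $0$, such that all trajectories satisfy
\begin{equation}\label{eq:dissip}
\int_0^T(\ell-\ell_s)\,dt\ge\int_0^T\varrho(d(y,u))\,dt+\Sigma(y(0))-\Sigma(y(T)).
\end{equation}
This is the integrated form of \cite[Assumption 5.7]{soma}. That assumption asks for a $C^1$ storage, but only \eqref{eq:dissip} is needed for the turnpike property. Indeed, \eqref{eq:iss} gives
\begin{equation}\label{eq:upper}
V_T\le J_T(u_s)\le T\ell_s+g\hat w,
\end{equation}
so under \eqref{eq:dissip} an optimal trajectory has $d>r$ during a time at most $C/\varrho(r)$.

An \emph{excursion} is a trajectory on $[0,\infty)$ with $y(0)=y_s$ and $u(t)=u_s$ for large $t$. Its cost $F(u)=\int_0^\infty(\ell-\ell_s)\,dt$ is finite by \eqref{eq:iss}. A \emph{gauge} is a convex function $\varrho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Any continuous $\chi\ge0$ on $U$ that is positive away from $u_s$ is bounded below by a gauge of $|\tilde u|$: take $n^{-1/2}\int_0^r\min\{1,\inf_{|\tilde u|\ge t}\chi\}\,dt$. The next lemma uses the available storage of Willems \cite{willems}.

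\begin{lemma}\label{lem:storage}
Let $\varrho$ be a gauge such that $F(u)\ge\int_0^\infty\varrho(|\tilde u|)\,dt$ for all excursions. Then \eqref{eq:dissip} holds with $\varrho_1(r)=\varrho(r/(1+gR))$ in place of $\varrho$.
\end{lemma}

\begin{proof}
Along an excursion, \eqref{eq:iss} bounds $d/(1+gR)$ by the convolution of $|\tilde u|$ with a probability measure. Jensen's inequality gives $\int\varrho_1(d)\le\int\varrho(|\tilde u|)\le F(u)$.

Let $\Sigma(z)$ be the infimum of $\int_0^\infty(\ell-\ell_s-\varrho_1(d))\,dt$ over the trajectories from $z$ whose intervention is eventually $u_s$. By \eqref{eq:iss}, these integrals converge and are Lipschitz in $z$, uniformly in $u$. Since $\Sigma(y_s)=0$, the function $\Sigma$ is finite and Lipschitz. Concatenating interventions gives \eqref{eq:dissip}.
\end{proof}

\subsection{Interventions on outside acquisition}

\begin{theorem}[All rates and all costs]\label{thm:main}
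Let $\hat\beta=0$ and $\bar u\le1/2$.
\begin{enumerate}
\item[(i)] For every horizon, initial state and static optimum,
\[
|V_T-T\ell_s|\le g\hat w,\qquad J_T(u_s)-V_T\le2g\hat w.
\]
\item[(ii)] The problem is strictly dissipative if and only if the static optimum is unique. For any given rates and weights, this is the case for almost every $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) follows from \eqref{eq:dc}, Theorem~\ref{thm:const} and \eqref{eq:upper}.

For (ii), a second static optimum would give a constant trajectory violating \eqref{eq:dissip}. Conversely, let $u_s$ be unique, and choose a gauge $\varrho_0$ with $\bar J(u)-\ell_s\ge\varrho_0(|\tilde u|)$. Define $\chi_k\in C^2[0,\bar u]$ by
\[
\big((1-r)\chi_k'(r)\big)'=(1-2r)\,\varrho_0(|r-u_{s,k}|),\qquad\chi_k(u_{s,k})=\chi_k'(u_{s,k})=0.
\]
Integrating twice and using $\bar u\le1/2$, we get $0<\chi_k(r)\le\varrho_0(|r-u_{s,k}|)$ for $r\ne u_{s,k}$. For small $\epsilon\in(0,1/n]$ the costs $\frac12B_ku_k^2-\epsilon\chi_k(u_k)$ satisfy \eqref{eq:dc}, and the static minimum with these costs is still $\ell_s$. Theorem~\ref{thm:const}, applied to an excursion with $T\to\infty$, gives $F(u)\ge\epsilon\int\sum_k\chi_k(u_k)\,dt$. The integrand is bounded below by a gauge of $|\tilde u|$, so Lemma~\ref{lem:storage} applies.

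Finally, $\ell_s$ is a concave function of $B$, and each static optimum provides a supergradient $(u_{s,k}^2/2)_k$. The optimum is thus unique wherever $\ell_s$ is differentiable, that is, for almost every $B$.
\end{proof}

\subsection{Controlled transmission from the soil}

We now allow $\hat\beta>0$ and look for a constant $\kappa>0$ such that
\begin{equation}\tag{Q}\label{eq:Q}
F(u)\ge\kappa\|\tilde u\|_2^2\qquad\text{for all excursions.}
\end{equation}
By Lemma~\ref{lem:storage}, this gives strict dissipativity with $\varrho(r)=cr^2$.

The hypotheses of \cite[Theorem 5.10]{soma} imply \eqref{eq:Q}. That theorem gives a quadratic dissipation inequality on a closed set containing all reachable states. Since $y_s$ is a limit of reachable states, this set contains every excursion, and we can integrate along it. The next theorem gives two other conditions, which need neither weak feedback nor an interior optimum.

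\begin{theorem}[Strict dissipativity for any feedback]\label{thm:soil}
Property \eqref{eq:Q} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\min_kB_k>\Lambda R$.
\item[(b)] $\bar u<1/2$, and there are numbers $0<\kappa_k\le\frac12B_k(1-2\bar u)$ such that
\[
\bar J(u)-\ell_s\ge\sum_k\kappa_k\tilde u_k^2\quad\text{on }U,\qquad\kappa_E\min_k\kappa_k>4\Lambda^2\hat\beta^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M_s=M(y_s,y_s,u_s)$ and $\mu=\int_0^\infty e^{tM_s^\top}w\,dt$. Then $M_s^\top\mu=-w$, $\mu\ge0$ and $\sum_S\mu_S\le g\hat w$. Differentiating $f(y^\infty(u),u)=0$ and using the optimality of $u_s$, we obtain
\begin{equation}\label{eq:foc}
\sum_kB_ku_{s,k}\tilde u_k+\mu\cdot f(y_s,u)=\nabla\bar J(u_s)\cdot\tilde u\ge0\qquad(u\in U).
\end{equation}
Comparing the three terms of $M$ in \eqref{eq:M} gives, for $y,z\in\Y$,
\begin{equation}\label{eq:Mlip}
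\|M(z,y,u)-M_s\|\le2R|\tilde u|+\Gamma|z-y_s|+\Gamma|y-y_s|.
\end{equation}
Fix an excursion. By \eqref{eq:iss} and Young's convolution inequality, $\|y-y_s\|_2\le gR\|\tilde u\|_2$. All integrals below are over $[0,\infty)$.

(a) The difference $e=y-y_s$ solves $\dot e=Me+f(y_s,u)$ with $M=M(y_s,y,u)$. Since $\int\mu\cdot\dot e=0$,
\[
\int w\cdot e=\int\mu\cdot(M-M_s)e+\int\mu\cdot f(y_s,u).
\]
By \eqref{eq:Mlip}, the first term on the right is at most $g\hat w(2R+\Gamma gR)gR\|\tilde u\|_2^2=\frac12\Lambda R\|\tilde u\|_2^2$ in absolute value. With \eqref{eq:foc}, this gives $F(u)\ge\frac12(\min_kB_k-\Lambda R)\|\tilde u\|_2^2$.

(b) Consider the \emph{frozen} model, in which $L(u)$ is replaced by $L(u_s)$ and the running cost by $\ell-\psi\tilde u_E$, where $\psi=\mu\cdot Gy_s\ge0$. Its interventions act only on outside acquisition. Denote its static cost by $\hat J$, its excursion for the intervention $u$ by $\hat y$, and the cost of this excursion by $\hat F(u)$. We have $\hat J(u_s)=\ell_s$ and $\|\hat y-y_s\|_2\le gR\|\tilde u\|_2$.

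The difference $e=y-\hat y$ solves $\dot e=Me-\tilde u_EG\hat y$ with $M=M(\hat y,y,u)$, so $\|e\|_2\le g\hat\beta\|\tilde u_E\|_2$ by Lemma~\ref{lem:stab}. Using $\int\mu\cdot\dot e=0$ again,
\[
F(u)-\hat F(u)=\int\mu\cdot\big[(M-M_s)e-\tilde u_EG(\hat y-y_s)\big].
\]
By \eqref{eq:Mlip}, the absolute value of the right-hand side is at most
\[
g\hat w\big[2R(1+\Gamma g)g\hat\beta+2\hat\beta gR\big]\|\tilde u\|_2\|\tilde u_E\|_2=\Lambda\hat\beta\|\tilde u\|_2\|\tilde u_E\|_2.
\]
Put $q(u)=\sum_k\kappa_k\tilde u_k^2$ and $\vartheta=\Lambda\hat\beta(\kappa_E\min_k\kappa_k)^{-1/2}<1/2$. Then $|F-\hat F|\le\vartheta\int q(u)$. Apply this to an intervention that is constant on $[0,T]$ and equal to $u_s$ afterwards, divide by $T$ and let $T\to\infty$. We get $|\bar J-\hat J|\le\vartheta q$, so $\hat J-(1-\vartheta)q$ has minimum $\ell_s$.

Let $\kappa_k'=(1-\vartheta)\kappa_k$ and $C_k=\frac12B_ku_k^2-\kappa_k'\tilde u_k^2-\mathbf 1_{k=E}\,\psi\tilde u_E$. These costs are doubly convex, because $C_k''=B_k-2\kappa_k'\ge0$ and
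\[
\big((1-u_k)C_k'\big)'\ge(B_k-2\kappa_k')(1-2u_k)-2\kappa_k'u_{s,k}\ge B_k(1-2\bar u)-2\kappa_k'(1-\bar u)\ge0.
\]
Theorem~\ref{thm:const} for the frozen dynamics gives $\hat F\ge(1-\vartheta)\int q(u)$. Hence $F\ge(1-2\vartheta)\int q(u)$.
\end{proof}

Condition (b) involves only the static cost, a function of $n$ variables. Only the soil intervention needs to be expensive, as the next result shows.

\begin{corollary}\label{cor:generic}
Let $\bar u<1/2$ and $w_k>0$ for all $k$, and fix arbitrary rates.
\begin{enumerate}
\item[(i)] If $\hat\beta=0$, then for almost every $B$ property \eqref{eq:Q} holds and persists under small changes of the rates, including changes that make $\hat\beta$ positive.
\item[(ii)] Whatever $\hat\beta$, for almost every $(B_k)_{k\ne E}$ property \eqref{eq:Q} holds for all sufficiently large $B_E$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Psi_k(u)=-\partial_k(w\cdot y^\infty(u))$, so that $\partial_k\bar J=B_ku_k-\Psi_k$. At a static optimum, the identity in \eqref{eq:foc} gives $\Psi_k\ge a_k(y_s)\mu_{\{k\}}(1-y_{s,\{k\}})$. This is positive, because $w_k>0$ and the household chain is irreducible. So no coordinate of an optimum is zero.

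Consider the face of $U$ on which $u_k\in(0,\bar u)$ for $k\in I$ and $u_k=\bar u$ otherwise. The critical points of $\bar J$ on this face are the preimages of $(B_k)_{k\in I}$ under $u_I\mapsto(\Psi_k/u_k)_{k\in I}$. At such a point, the Jacobian of this map is $(-\partial_j\partial_k\bar J/u_k)_{k,j\in I}$. By Sard's theorem, all these critical points are nondegenerate for almost every $B$. The costs $B$ for which one of them also has $\partial_j\bar J=0$, for a given $j\notin I$, lie in a smooth image of a set of dimension $n-1$. As in Theorem~\ref{thm:main}, the optimum is unique for almost every $B$.

Thus, for almost every $B$, the optimum is unique, the derivatives in its saturated coordinates are nonzero, and the Hessian in its other coordinates is positive definite. By Taylor's formula, every function close enough to $\bar J$ in $C^2(U)$ then grows quadratically from its minimiser, with a common constant. Theorem~\ref{thm:soil}(b) gives (i).

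For (ii), write $u=(u',u_E)$ and apply the same argument to $\bar J(\cdot,0)$. Any static optimum has $u_{s,E}\le\max|\Psi_E|/B_E$. So for large $B_E$ we have $\bar J(u',u_{s,E})-\ell_s\ge2\kappa|\tilde u'|^2$, with $\kappa>0$ independent of $B_E$. Since $\partial_E\bar J(u_s)\tilde u_E\ge0$, Taylor's formula in $u_E$ gives
\[
\bar J(u)-\bar J(u',u_{s,E})\ge(\tfrac12B_E-C)\tilde u_E^2-C|\tilde u'||\tilde u_E|,
\]
with $C$ independent of $B_E$. For large $B_E$, condition (b) therefore holds with $\kappa_E=\frac14B_E(1-2\bar u)$ and with fixed small $\kappa_k$ for $k\ne E$.
\end{proof}

\subsection{Exponential turnpike and finite communities}

The passage from dissipativity to an exponential estimate is in the spirit of \cite{damm}. Here Lemma~\ref{lem:stab} takes the place of a controllability assumption.

Let $\tilde\ell=\ell-\ell_s+\mu\cdot f$ be the rotated cost. Both $\tilde\ell$ and its gradient in $y$ vanish at $(y_s,u_s)$, so
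\begin{equation}\label{eq:rot}
|\tilde\ell(z,u)-\tilde\ell(y,u)|\le C|z-y|\big(d(y,u)+|z-y|\big),\qquad|\tilde\ell(z,u_s)|\le C|z-y_s|^2.
\end{equation}
Along a trajectory,
\begin{equation}\label{eq:rotJ}
J_T(u)=T\ell_s+\int_0^T\tilde\ell(y,u)\,dt-\mu\cdot(y(T)-y(0)).
\end{equation}

\begin{theorem}[Exponential turnpike of the nonlinear problem]\label{thm:exp}
Assume \eqref{eq:Q}. For every horizon and initial state, every optimal trajectory satisfies
\[
|y(t)-y_s|+|u(t)-u_s|\le C\big(e^{-ct}+e^{-c(T-t)}\big)\qquad\text{for almost every }t\in[0,T].
\]
\end{theorem}

\begin{proof}
Define the bounded function
\[
\Theta(t)=\int_0^Te^{-\sigma|t-r|}|\tilde u(r)|^2dr+e^{-\sigma t}+e^{-\sigma(T-t)}.
\]
Using \eqref{eq:iss} from time $0$ and from time $t$, and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:theta}
|y(t)-y_s|+\int_t^Te^{-\sigma(r-t)}d(y(r),u(r))\,dr+e^{-\sigma(T-t)}\le C\,\Theta(t)^{1/2}.
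\end{equation}

\emph{Step 1: localisation.} Fix $0\le t_1\le t_2\le T$ and put $\Theta_*=\Theta(t_1)+\Theta(t_2)$. Suppose that the state at $t_1$ or $t_2$ is moved by $O(\Theta_*^{1/2})$ and the intervention $u$ is kept. By \eqref{eq:iss}, \eqref{eq:rot} and \eqref{eq:theta}, the integral of $\tilde\ell$ over any later interval changes by $O(\Theta_*)$. Similarly, applying $u_s$ from a state within $O(\Theta_*^{1/2})$ of $y_s$ gives an integral $O(\Theta_*)$ over any interval.

Consider the excursion that leaves $y_s$ at time $t_1$, uses $u$ until $t_2$, and uses $u_s$ afterwards. Its cost $F$ equals its integral of $\tilde\ell$. By \eqref{eq:Q} and these two observations,
\[
\kappa\int_{t_1}^{t_2}|\tilde u|^2dt\le\int_{t_1}^{t_2}\tilde\ell(y,u)\,dt+C\Theta_*.
\]
Next modify the optimal intervention by using $u_s$ on $[t_1,t_2]$. The new integral of $\tilde\ell$ over $[t_1,t_2]$ is $O(\Theta_*)$. The state at $t_2$ moves by $O(\Theta_*^{1/2})$, so the integral over $[t_2,T]$ changes by $O(\Theta_*)$. The last term of \eqref{eq:rotJ} changes by at most $Ce^{-\sigma(T-t_2)}\Theta_*^{1/2}\le C\Theta_*$. Optimality gives $\int_{t_1}^{t_2}\tilde\ell(y,u)\,dt\le C\Theta_*$. By Fubini's theorem we conclude that
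\[
\int_{t_1}^{t_2}\Theta\,dt\le\frac1\sigma\Big(2\int_{t_1}^{t_2}|\tilde u|^2dt+\Theta_*\Big)\le C\big(\Theta(t_1)+\Theta(t_2)\big).
\]

\emph{Step 2: decay.} For $t\le T/2$, the function $I(t)=\int_t^{T-t}\Theta$ thus satisfies $I\le-CI'$ and $I(0)\le C$. Hence $I(t)\le Ce^{-ct}$. Since $\Theta(r)\ge e^{-\sigma|t-r|}\Theta(t)$, we have $\Theta(t)\le CI(t_*-1)$ whenever $t_*=\min\{t,T-t\}\ge1$. It follows that $\Theta(t)\le Ce^{-ct_*}$ on $[0,T]$, and \eqref{eq:theta} bounds the state.

\emph{Step 3: the intervention.} By Pontryagin's principle (compare \cite[Theorem 5.2]{soma}), $u_k$ is almost everywhere the projection on $[0,\bar u]$ of $-\lambda\cdot\partial_{u_k}f(y)/B_k$, where
\[
-\dot\lambda=w+M(y,y,u)^\top\lambda,\qquad\lambda(T)=0.
\]
By \eqref{eq:foc}, the same formula with $(y_s,\mu)$ in place of $(y,\lambda)$ gives $u_{s,k}$. Now $-\frac d{dt}(\lambda-\mu)=M^\top(\lambda-\mu)+(M-M_s)^\top\mu$. Lemma~\ref{lem:stab}, \eqref{eq:Mlip} and \eqref{eq:theta} yield $|\lambda-\mu|\le C\Theta^{1/2}$. Hence $|\tilde u|\le C\Theta^{1/2}$.
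\end{proof}

\begin{corollary}[Finite communities]\label{cor:finite}
Assume \eqref{eq:Q}, and let $J_T^N(u)=\E\int_0^T\ell(Y^N,u)\,dt$. For all $N$, $T$, initial configurations and feedback interventions $u$,
\[
J_T^N(u_s)+c\,\E\int_0^Td(Y^N,u)^2dt\le J_T^N(u)+C(1+T/N).
\]
\end{corollary}

\begin{proof}
Take $y$ as in Theorem~\ref{thm:mf}, with $y(0)=Y^N(0)$. Identity \eqref{eq:rotJ} holds in expectation for $Y^N$, so $J_T^N(u)=T\ell_s+\E\int_0^T\tilde\ell(Y^N,u)\,dt+O(1)$. On each path, \eqref{eq:dissip} and \eqref{eq:rotJ} give $\int_0^T\tilde\ell(y,u)\,dt\ge c\int_0^Td(y,u)^2dt-C$. By \eqref{eq:rot},
\[
\tilde\ell(Y^N,u)\ge\tilde\ell(y,u)-\tfrac c2d(y,u)^2-C|Y^N-y|^2 .
\]
Theorem~\ref{thm:mf} now gives $J_T^N(u)\ge T\ell_s+\frac c4\,\E\int_0^Td(Y^N,u)^2dt-C(1+T/N)$. For the intervention $u_s$ we have $\E|Y^N(t)-y_s|^2\le C(e^{-2\sigma t}+1/N)$, so \eqref{eq:rot} gives $J_T^N(u_s)\le T\ell_s+C(1+T/N)$.
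\end{proof}

\section{Periodic interventions}\label{sec:periodic}

We say that \emph{oscillation wins} if some periodic intervention has long-run mean cost smaller than $\ell_s$. Then $\limsup V_T/T<\ell_s$ from every initial state, every constant intervention loses an amount of order $T$, and no bounded storage exists. By Lemma~\ref{lem:stab} and variation of constants, periodic solutions depend continuously on the rates, uniformly in the intervention. So oscillation wins on an open set of parameters.

\begin{theorem}[The threshold $1/2$ is sharp]\label{thm:sharp}
For every $\bar u\in(1/2,1)$ there are parameters of the three-node model, with $\hat\beta=0$ and $B=(1,1,1)$, for which oscillation wins. It also wins for nearby parameters with all rates and weights positive.
\end{theorem}

\begin{proof}
\emph{Step 1: a scalar problem.} For $m_0\in(0,1)$ and $\tau\in[0,1)$ define
\[
a(m)=\frac{m_0\,(1+\tau(m-m_0))}{(1-\bar u)(1-m_0)},\qquad v(m)=\frac m{(1-m)a(m)},\qquad\phi(m)=\tfrac12(1-v(m))^2.
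\]
Then $a(0)>0$, the function $v$ increases from $0$ to $\infty$ on $[0,1)$, and $v(m_0)=1-\bar u$. Let $v(m_1)=1$. We have $\phi''=v'^2-(1-v)v''$. When $a$ is a constant, this becomes
\begin{equation}\label{eq:phi}
\phi''=\frac{v/m-2(1-v)}{a(1-m)^3},
\end{equation}
and the numerator has a positive derivative in $m$.

Start with $\tau=0$ and $m_0=(1-\bar u)/(2\bar u)$. Then $\phi''(m_0)=0$, $\phi'''(m_0)>0$ and $\phi''>0$ on $(m_0,1)$. At $m=m_0$ and $\tau=0$ we have $\partial_\tau v=0$, $\partial_\tau v'=-v$ and $\partial_\tau v''=-2v'$, so
\[
\partial_\tau\phi''(m_0)=2v'(m_0)(2\bar u-1)>0.
\]
Hence $\phi''>0$ on all of $[m_0,m_1]$ for small $\tau>0$. Fix such a $\tau$ and increase $m_0$ slightly. Then $\phi''>0$ still holds on $[m_0,m_1]$, while $v/m<2(1-v)$ at $m_0$, and therefore at some $m_*\in(m_0,m_1)$. Put $w_H=-\phi'(m_*)>0$. The minimum of $w_Hm+\phi(m)$ on $[m_0,m_1]$ is $\ell_*=w_Hm_*+\phi(m_*)$.

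Now replace $a$ by the constant $a(m_*)$. By \eqref{eq:phi}, the resulting function $\phi$ is strictly concave near $m_*$. Let $P(v,s)=va(s)/(1+va(s))$, and for small $h>0$ define $v_\pm\in(1-\bar u,1)$ by $P(v_\pm,m_*)=m_*\pm h$. Then
\begin{equation}\label{eq:gain}
w_Hm_*+\tfrac14\sum_\pm(1-v_\pm)^2<\ell_*.
\end{equation}
The number $m_*$ solves $s=\frac12\sum_\pm P(v_\pm,s)$. It is the only nonnegative solution, because the right-hand side is concave in $s$ and positive at $0$.

\emph{Step 2: a household with slow soil.} For small $\varepsilon>0$ put $s=m_E/\varepsilon$ and take
\[
a_H=a_A=a(s),\quad a_E=\varepsilon^3a(s),\quad\gamma_H=\gamma_A=1,\quad\gamma_E=\varepsilon,\quad\beta_{HE}=\varepsilon^2.
\]
The other transmission rates are zero, and $w=(w_H,0,0)$. This is a three-node model. Since $\Pb(x_H=x_E=1)\le\varepsilon s$,
\[
\dot m_H=v_Ha(s)(1-m_H)-m_H,\qquad\dot s=\varepsilon\big[m_H-s+O(\varepsilon(1+s))\big].
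\]
Let $v_H$ alternate between two values $v_1,v_2\in[1-\bar u,1]$, each kept for a time $\varepsilon^{-1/2}$, with $u_A$ and $u_E$ constant. Write $\langle\cdot\rangle$ for means along the periodic solution. All the following estimates are uniform in these interventions.

For small $\varepsilon$ we have $\dot s<0$ when $s\ge2$, so $s\le2$ on the periodic solution. It follows that $s=\langle s\rangle+O(\sqrt\varepsilon)$ and $\langle m_H\rangle=\langle s\rangle+O(\varepsilon)$. At a time $t$ after a switch to $v_i$, we have $m_H=P(v_i,\langle s\rangle)+O(\sqrt\varepsilon+e^{-t})$. Therefore
\[
\langle s\rangle=\tfrac12\big(P(v_1,\langle s\rangle)+P(v_2,\langle s\rangle)\big)+O(\sqrt\varepsilon).
\]
For $v_1=v_2$, the limiting equation says that $v(\langle s\rangle)=v_1$. Hence $\liminf_{\varepsilon\to0}\ell_s\ge\ell_*$. For $(v_1,v_2)=(v_-,v_+)$ and $u_A=u_E=0$, we get $\langle m_H\rangle\to m_*$, and the mean cost tends to the left-hand side of \eqref{eq:gain}. So oscillation wins for small $\varepsilon$. The last statement follows by openness.
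\end{proof}

The next example shows that the hypothesis $\hat\beta=0$ cannot be removed from Theorem~\ref{thm:main}.

\begin{theorem}[Controlled transmission]\label{thm:soilsharp}
Let $n\ge2$ and $1/(n+1)<\bar u<1$. There are parameters with $\eta=0$ and $\beta_k'=\beta_{Ek}$ for which oscillation wins. In particular this happens in the three-node model for every $\bar u>1/4$.
\end{theorem}

\begin{proof}
Let $p=n-1$ and choose $v_*$ with $1/(n+1)<1-v_*<\bar u$. With $B_E=pv_*^{p-1}/(1-v_*)$, the convex function $v^p+\frac12B_E(1-v)^2$ attains its minimum $\ell_*$ at $v_*$. As a function of $\xi=v^{-p}$, the cost $\frac12(1-v)^2$ has second derivative $v(v-n(1-v))/(p\xi)^2$, which is negative at $v_*$. So there are $v_\pm\in(1-\bar u,1)$ with $\frac12\sum_\pm v_\pm^{-p}=v_*^{-p}$ and
\begin{equation}\label{eq:gain2}
\Big(\tfrac12\sum_\pm v_\pm^{-p}\Big)^{-1}+\tfrac14B_E\sum_\pm(1-v_\pm)^2<\ell_*.
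\end{equation}

Call the nodes $j=1,\dots,p$ other than $E$ the hosts. For large $\beta$ and small $\varepsilon$ take
\[
\gamma_j=1,\quad\beta_{Ej}=\beta,\quad\beta_{jE}=B_j=1/\varepsilon,\quad\gamma_E=\varepsilon,\quad\alpha_1^0=\varepsilon\beta^{-2p},\quad w_E=\beta^p.
\]
The other outside rates are $\varepsilon^2$, and the other transmission rates and weights are zero. Keep the interventions on hosts constant, and let $v_E$ alternate between $\theta_1$ and $\theta_2$, each kept for a time $\varepsilon^{-1/2}$. We estimate the periodic solution for fixed $\beta$, uniformly in these interventions.

The probability $\pi=\Pb(x_E=0,\,x\ne0)$ satisfies $\dot\pi\le O(\varepsilon)-\pi/\varepsilon$, so $\pi=O(\varepsilon^2)$. Hence $Y=\Pb(x\ne0)=m_E+O(\varepsilon^2)$ obeys
\[
\dot Y=\varepsilon\big[v_1\beta^{-2p}(1-Y)-\Pb(\text{only }E\text{ carries the trait})+O(\varepsilon)\big].
\]
Up to a term $O(\varepsilon)$, the probabilities of the states with $x_E=1$ follow the forward equation of $p$ independent two-state chains with rates $\beta v_E$ and $1$. At a time $t$ after a switch to $\theta_i$, the probability that only $E$ carries the trait is therefore $Y(1+\beta\theta_i)^{-p}+O(\varepsilon+e^{-t})$. Since $Y$ varies by $O(\sqrt\varepsilon)$ over a period, averaging its equation gives
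\[
w_E\langle m_E\rangle=\frac{v_1}{v_1\beta^{-p}+\frac12\sum_i(\beta^{-1}+\theta_i)^{-p}}+O(\sqrt\varepsilon).
\]
At a static optimum $u_j^2\le2\varepsilon\beta^p$ for the hosts, because $\bar J(0)\le\beta^p$. Let $\varepsilon\to0$ and then $\beta\to\infty$. The case $\theta_1=\theta_2$ shows that $\ell_s\to\ell_*$. With $(\theta_1,\theta_2)=(v_-,v_+)$ and no intervention on the hosts, the mean cost tends to the left-hand side of \eqref{eq:gain2}. So oscillation wins for large $\beta$ and small $\varepsilon$.
\end{proof}

\section{Discussion}\label{sec:disc}

Strong community feedback does not by itself make constant interventions inefficient. By Remark~\ref{rem:frozen}, a programme that beats all constant ones in the long run must either reduce some outside rate by more than one half, or vary an intervention that acts on transmission inside the household. Section~\ref{sec:periodic} shows that both mechanisms occur.

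Several questions are not settled. Our storage functions are Lipschitz, and we do not prove that they can be chosen $C^1$. The constant $\Lambda$ is very conservative, and our conditions do not cover the Tenkodogo parameters of \cite{soma}, which have $\bar u=0.9$, $\hat\beta>0$ and unit costs. For these parameters, \eqref{eq:Q} still rests on the floating-point certificate given there. The counterexamples use widely separated time scales and do not suggest that oscillation is useful in that town. Finally, we do not know whether oscillation can win in the three-node model when $\hat\beta>0$ and $\bar u\le1/4$.

\section{Conclusion and remarks}

For interventions on outside acquisition with a quadratic cost, constant interventions are optimal in the long run for all parameters exactly when $\bar u\le1/2$, and in that range strict dissipativity reduces to uniqueness of the static optimum. When transmission from the soil is also controlled, the bound $\bar u\le1/2$ is no longer enough. The conditions of Theorem~\ref{thm:soil} then give an exponential turnpike for feedback of any strength, and a constant intervention that is nearly optimal among all feedbacks in large finite communities.

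\end{document}
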